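# DIFFUSIONS AND REGRESSIONS WITH COMMON NOISE: THE EXACT CONDITION FOR ASYMPTOTIC EQUIVALENCE WHEN THE DRIFT IS PERIODIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ scalar diffusions $dX_i=b(X_i)dt+\sqrt\rho\,dW_0+\sqrt{1-\rho}\,dW_i$ on $[0,1]$, with known $\rho\in(0,1)$ and i.i.d. initial values of any known law. The unknown drift $b$ is periodic and belongs to a Hölder ball of order $s>0$. We compare, in the sense of Le Cam, the observation of the whole paths, their observation on a regular grid with $J=J_n\to\infty$ steps, and the chain of $J$ regressions with common noise given by the Euler scheme. We prove that the grid observations are asymptotically equivalent to either of the other two experiments if and only if $n/J^{\min(s,2)}\to0$. For $s>1$, this covers a range in which the sampled diffusions and the regression chain have asymptotically singular laws for smooth nonconstant drifts. For $s>1$, we also prove the global equivalence of the continuous observations with an explicit mixed Gaussian experiment. The requirement $J\gg\sqrt n$ persists however smooth the drift is. It is caused by the common noise: when $\rho=0$ and $s>2$, polynomially coarser grids suffice.

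*MSC2020 subject classifications.* 62B15, 62G08, 62M05, 60J60.

*Key words and phrases.* Asymptotic equivalence, common noise, discrete observations, Euler scheme, projection estimators.

## 1. Introduction

Let $X_1,\dots,X_n$ be real processes solving

$$dX_i(t)=b(X_i(t))\,dt+\sqrt\rho\,dW_0(t)+\sigma\,dW_i(t),\qquad 0\le t\le1,\quad \sigma^2=1-\rho, \tag{1}$$

where $W_0,\dots,W_n$ are independent Brownian motions and $b$ is unknown. Systems of this kind come from mean field games with common noise (Carmona *et al.* (2016)). Genon-Catalot and Larédo (2025) study the likelihood of (1) for a parametric drift. For tests of the presence of a common noise, and for further references, see [24].

As a first approach to the nonparametric problem, Comte and Genon-Catalot (2025) introduce the regression model $Y_i=b(X_i)+\sqrt\rho\,\varepsilon_0+\sigma\varepsilon_i$ and bound the risk of projection estimators. They leave open the study of (1) and of its discretized version. The formal link between the two models is the Euler scheme with step $\Delta=1/J$,

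$$X_{i,j+1}-X_{ij}=\Delta\, b(X_{ij})+\sqrt\Delta\,(\sqrt\rho\,\varepsilon_{0j}+\sigma\varepsilon_{ij}),\qquad j=0,\dots,J-1, \tag{2}$$

with independent $\mathcal N(0,1)$ errors. Each step of (2) is a regression with common noise, whose responses determine the next design.

We determine exactly when this regression model represents the sampled diffusions. Suppose that $0<\rho<1$, that $J\to\infty$, and that $b$ ranges over a ball of periodic $s$-Hölder functions. We show that the grid values of (1) are asymptotically equivalent to (2) if and only if

$$n\,\Delta^{s\wedge2}\longrightarrow0. \tag{3}$$

The same condition is necessary and sufficient for the grid values to be equivalent to the continuous paths. Recall that equivalent experiments have asymptotically the same attainable risk functions in all decision problems with uniformly bounded loss.

Nonparametric equivalence theory starts with Brown and Low (1996) and Nussbaum (1996). For one diffusion, Delattre and Hoffmann (2002) obtain a mixed Gaussian approximation in a null recurrent case. Dalalyan and Reiß (2006, 2007) obtain Gaussian approximations in the ergodic case. Discrete observations and Euler schemes are treated by Milstein and Nussbaum (1998), Dalalyan and Reiß (2006), Genon-Catalot and Larédo (2014) and Mariucci (2016).

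For a constant diffusion coefficient, the standard method bounds the total variation distance between the diffusion and its scheme. In model (1) it gives the sufficient condition $n\Delta^{s\wedge1}\to0$, hence at best $J\gg n$. No bound of this type can give (3) when $s>1$, because the two laws separate for $J=o(n)$ (Proposition 4).

The condition $n\Delta^2\to0$ has an analogue for the Euler contrast of a parametric ergodic diffusion, where it can be removed by correcting the contrast (Kessler (1997)). Under common noise no procedure removes it, since the unobserved bridges of $W_0$ can imitate a translation of the drift. We do not know of an earlier published necessary and sufficient sampling condition for these equivalences.

Our proof of sufficiency discards the trajectories and builds new ones. We first compress the data into an average path and a slightly randomized least-squares estimator, which is close to a mixed Gaussian vector in total variation. We then spend this Gaussian vector, one time step after the other, to generate a new system.

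Several ingredients are borrowed. Splitting a Gaussian observation is classical (see Hansen and Torgersen (1974)), and an adaptive scalar version appears in Smith and Thakurta (2022). Completing the bracket of a martingale is a standard device for the central limit theorem (see Bolthausen (1982)). Finally, the precision of an $m$-dimensional Gaussian observation can be raised by a factor $1+o(m^{-1/2})$ at no asymptotic cost, a fact that underlies sample amplification (Axelrod *et al.* (2020)).

Section 2 defines the experiments and the estimator. Section 3 gives the equivalence with a Gaussian experiment (Theorem 1), and Section 4 gives the main result (Theorem 2). In Section 5 we compare it with the standard approximation and with the case of independent paths. Section 6 contains concluding remarks. Proofs are gathered in Section 7 and auxiliary results in Section 8.

## 2. Experiments and minimum contrast estimator

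We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the norm of $\mathbb L^p([0,1])$. Inequalities between symmetric matrices are in the sense of quadratic forms.

### 2.1. The three experiments

Fix $s,L>0$ and put $k=\lceil s\rceil-1$. The parameter set $\mathcal B=\mathcal B(s,L)$ consists of the $1$-periodic functions $b$ such that

$$\max_{0\le l\le k}\|b^{(l)}\|_\infty\le L,\qquad |b^{(k)}(x)-b^{(k)}(y)|\le L|x-y|^{s-k}.$$

The initial values are i.i.d. with a fixed known law $\mu_0$ on $\mathbb R$, and are independent of the noises. A common starting point is allowed. Except in Proposition 5, $\rho\in(0,1)$ is fixed and known.

Let $t_j=j\Delta$, and let $\underline t=t_j$ for $t\in[t_j,t_{j+1})$. We consider the following experiments indexed by $b\in\mathcal B$:

- $\mathcal C_n$: the paths of (1) are observed on $[0,1]$;
- $\mathcal D_{n,J}$: only the values $X_{ij}=X_i(t_j)$, $0\le j\le J$, of (1) are observed;
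- $\mathcal R_{n,J}$: the regression chain (2) is observed.

The deficiency of $\mathcal E=(P_b)$ with respect to $\mathcal F=(Q_b)$ is

$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_{b\in\mathcal B}d_{TV}(KP_b,Q_b),$$

where $K$ ranges over Markov kernels that do not depend on $b$. We write $\mathcal E_n\sim\mathcal F_n$ when both deficiencies tend to $0$.

### 2.2. The covariance of the noise

The noise $U_i=\sqrt\rho\,W_0+\sigma W_i$ has covariance $R=\sigma^2\mathrm{Id}+\rho\mathbf 1\mathbf 1^\top$ per unit time. With $\rho_n=\rho+\sigma^2/n$ and $\bar x=n^{-1}\sum_ix_i$,

$$x^\top R^{-1}x=\frac1{\sigma^2}\sum_{i=1}^n(x_i-\bar x)^2+\frac{\bar x^2}{\rho_n}\le\frac{|x|^2}{\sigma^2}. \tag{4}$$

Thus a change of drift that is common to all particles carries only a bounded amount of information.

### 2.3. Projection estimator

In the rest of this section, $s>1$ and

$$m=\lceil n^a\rceil,\qquad \frac1{2s}<a<\frac12. \tag{5}$$

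Let $\varphi(x)=(\sqrt2\cos2\pi kx,\sqrt2\sin2\pi kx)_{1\le k\le m}\in\mathbb R^{2m}$, so that $|\varphi(x)|^2=2m$. Set $\theta=\int_0^1b\varphi$ and $b_m=\int_0^1b+\theta^\top\varphi$. By (A4) in the Appendix,

$$\sup_{b\in\mathcal B}\,n\|b-b_m\|_\infty^2\to0. \tag{6}$$

For a group $I$ of $N$ particles, put $\bar\varphi_j=N^{-1}\sum_{i\in I}\varphi(X_{ij})$ and $\varphi^c_{ij}=\varphi(X_{ij})-\bar\varphi_j$. Define

$$\widehat\Psi_I=\frac\Delta N\sum_{i\in I}\sum_{j<J}\varphi^c_{ij}(\varphi^c_{ij})^\top,\qquad
\widehat\theta_I=\widehat\Psi_I^{-1}\,\frac1N\sum_{i\in I}\sum_{j<J}\varphi^c_{ij}\,(X_{i,j+1}-X_{ij}).$$

This estimator minimizes a least-squares contrast with one free intercept per time step. Up to a term $\mathrm{Id}/N$ in the weight matrix, that contrast is the $\rho$-free contrast of Comte and Genon-Catalot (2025, Section 4), summed over the steps.

### 2.4. The mixed Gaussian experiment

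Let $g$ be periodic and Lipschitz, and let $z$ be a continuous path with $z_0=0$. For a Brownian motion $B$ and an independent $\xi_0\sim\mu_0$, Picard iteration gives a unique solution of

$$\xi_t=\xi_0+z_t+\int_0^t\big(g(\xi_u)-\mathbb Eg(\xi_u)\big)du+\sigma B_t. \tag{7}$$

Set

$$F_t(g,z)=\mathbb Eg(\xi_t),\qquad \Psi(g,z)=\int_0^1\mathrm{Cov}(\varphi(\xi_t))\,dt.$$

The functional $F_t$ depends on $z$ only through its restriction to $[0,t]$. Adding a constant to $g$ does not change $\Psi(g,z)$.

Write $\mathbb E_0$ for the conditional expectation given $W_0$. For the system (1), define the common path $Z_t=\mathbb E_0[X_1(t)-X_1(0)]$. Given $W_0$, the $X_i$ are independent solutions of (7) with $(g,z)=(b,Z)$, and

$$dZ_t=F_t(b,Z)\,dt+\sqrt\rho\,dW_0(t).$$

The experiment $\mathcal G_n$ consists of observing $(Z,\vartheta)$, where, given $Z$,

$$\vartheta\sim\mathcal N\Big(\theta,\ \frac{1-\rho}{n}\,\Psi(b,Z)^{-1}\Big).$$

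The matrix $\Psi(b,Z)$ is invertible by Lemma 2 below.

## 3. Equivalence with the Gaussian experiment

The first result compresses the observations.

**Proposition 1.** *Let $s>1$, assume (5), and let $J\ge n^\beta$ with $\beta>3a/2$. Then $\delta(\mathcal R_{n,J},\mathcal G_n)\to0$. If (3) also holds, then $\delta(\mathcal D_{n,J},\mathcal G_n)\to0$.*

The converse direction rests on an exact statement. A single Gaussian observation can answer any sequence of linear queries, even adaptively chosen ones, as long as their total information stays below its own.

**Lemma 1.** *Let $\Lambda\ge0$ be a known matrix and $V\sim\mathcal N(\Lambda\theta,\Lambda)$. Consider $y_j=H_j\theta+\zeta_j$, $0\le j<J$, where the $\zeta_j$ are independent standard Gaussian vectors and $H_j$ is a known function of $y_0,\dots,y_{j-1}$. Let $\tau$ be the largest $k\le J$ such that $\sum_{j<k}H_j^\top H_j\le\Lambda$. Then a Markov kernel that does not depend on $\theta$ maps the law of $V$ to that of $(y_j)_{j<\tau}$.*

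The matrices $H_j^\top H_j$ need not commute. This matters here, because the centering in (4) links all regions of the state space.

**Proposition 2.** *Let $s>1$, assume (5), and let $J\ge n^\beta$ with $\beta>3a/2$. Then $\delta(\mathcal G_n,\mathcal R_{n,J})\to0$.*

**Theorem 1.** *Let $0<\rho<1$ and $s>1$. Over the whole class $\mathcal B(s,L)$:*

1. *$\mathcal C_n\sim\mathcal G_n$ for every choice of $m$ in (5);*
2. *$\mathcal C_n\sim\mathcal R_{n,J}$ whenever $J\ge n^\beta$ for some $\beta>3/(4s)$.*

For a very smooth drift, a small power of $n$ is therefore a sufficient number of regressions to represent the continuously observed system.

## 4. The exact condition on the sampling step

The sampled diffusions need more steps than the regression chain does.

**Theorem 2.** *Let $0<\rho<1$, $s>0$, $L>0$ and $J=J_n\to\infty$. For any initial law $\mu_0$, the following statements about the experiments indexed by $\mathcal B(s,L)$ are equivalent:*

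1. *$\mathcal D_{n,J}\sim\mathcal R_{n,J}$;*
2. *$\mathcal D_{n,J}\sim\mathcal C_n$;*
3. *$n/J^{s\wedge2}\to0$.*

*When $s>1$, they are also equivalent to $\mathcal D_{n,J}\sim\mathcal G_n$.*

Necessity is a consequence of the following result.

**Proposition 3.** *Let $0<\rho<1$ and $J\to\infty$. Suppose that $J\le C_0n^{1/(s\wedge2)}$ along a subsequence, for some finite $C_0$. Along this subsequence,*

$$\liminf\delta(\mathcal D_{n,J},\mathcal C_n)>0\qquad\text{and}\qquad\liminf\delta(\mathcal D_{n,J},\mathcal R_{n,J})>0.$$

Two different mechanisms are involved. For $s\le2$, the class contains a detectable oscillation of frequency $n^{1/(2s)}$, and the motion between grid points blurs it. For $s>2$, the loss occurs in the smooth direction $b'$. A displacement of all particles that vanishes at the grid points is invisible, yet it acts like a translation of $b$. By (4), a common displacement of size $n^{-1/2}$ costs an amount of information of order $J^2/n$ only.

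## 5. Comparison with the standard approximation and with independent paths

For $s>1$ and $n^{1/(s\wedge2)}\ll J\ll n$, Theorem 2 cannot be proved by identifying the two sets of observations.

**Proposition 4.** *Let $0<\rho<1$, and let $b$ be a fixed nonconstant periodic $C^2$ function. If $J\to\infty$ and $J=o(n)$, the total variation distance between the grid values of (1) and the chain (2) tends to $1$.*

The barrier at $\sqrt n$ in Theorem 2 is due to the common noise.

**Proposition 5.** *Let $\rho=0$ and $s>2$. There is $\kappa=\kappa(s)>0$ such that $\mathcal D_{n,J}\sim\mathcal C_n$ over $\mathcal B(s,L)$ whenever $J\ge n^{1/2-\kappa}$.*

## 6. Concluding remarks

For periodic Hölder drifts, regression with common noise is a faithful model for the sampled system exactly under (3). For $s>1$, the proof also shows that the least-squares estimator, its Gram matrices and an average trajectory are then enough to reproduce the continuous experiment.

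Periodicity keeps $\Psi(b,z)$ uniformly invertible. On the whole line, the regions visited by few particles would need a separate analysis. We do not treat that case, nor higher dimensions. The exponent $3/(4s)$ in Theorem 1 is only shown to be sufficient, and Proposition 5 does not identify the threshold for independent paths.

## 7. Proofs

The constants $c,C>0$ may change from line to line. In Sections 7.1–7.5 they do not depend on $n$, $J$ or $b\in\mathcal B$, and all stochastic orders are uniform in $b$.

We realize (2) as the grid values of

$$dX_i(t)=b(X_i(\underline t))\,dt+dU_i(t). \tag{8}$$

The words "either system" refer to (1) and (8). In both cases $Z$ is defined from (1), driven by the same $W_0$, and the particles are i.i.d. given $W_0$. Sums over $j$ run from $0$ to $J-1$.

### 7.1. Proof of Lemma 1

Suppose that $\Lambda'=\Lambda-H_0^\top H_0\ge0$. Let $y_0\sim\mathcal N(H_0\theta,\mathrm{Id})$ and $V'\sim\mathcal N(\Lambda'\theta,\Lambda')$ be independent. Their likelihood ratio with respect to $\theta=0$ is

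$$\exp\big(\theta^\top(H_0^\top y_0+V')-\tfrac12\theta^\top\Lambda\theta\big).$$

Hence $H_0^\top y_0+V'$ is sufficient, and it has the law of $V$. We can therefore generate $(y_0,V')$ from $V$ by a Gaussian kernel that is free of $\theta$ and measurable in $(H_0,\Lambda)$. Given $y_0$, the matrix $H_1$ is fixed and $V'$ still has law $\mathcal N(\Lambda'\theta,\Lambda')$. We repeat the construction until step $\tau$. □

### 7.2. Preliminary lemmas

Here $s>1$, so that $\|b\|_\infty,\|b'\|_\infty\le L$. For either system, put

$$\Psi_J=\Delta\sum_j\mathrm{Cov}\big(\varphi(X_{1j})\mid W_0\big).$$

**Lemma 2.**

*(a) In either system, the density of $X_i(t+h)$ modulo $1$, given $W_0$ and the path of $X_i$ up to time $t$, is at most $Ch^{-1/2}$. In (1), the density of $X_i(t)$ modulo $1$ given $W_0$ is at least $c$ for $t\ge1/2$. Moreover $c\,\mathrm{Id}\le\Psi(b,z)\le C\,\mathrm{Id}$ for all $z$.*

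*(b) Let $g$ be periodic and Lipschitz, and let $\eta=\|g-b\|_\infty+\|z'-z\|_\infty$. Then $|F_t(g,z')-F_t(b,z)|\le C\eta$. If $\eta\le1$, then for every $\alpha\in(0,1)$,*

$$\|\Psi(g,z')-\Psi(b,z)\|_{\rm op}\le C_\alpha\eta^\alpha.$$

*(c) In either system, $\mathbb E\|\Psi_J-\Psi(b,Z)\|_{\rm op}\le C(m\Delta+\Delta^{1/3})$.*

**Proof.** *Step 1: processes with bounded drift.* Let $Y_t=Y_0+\int_0^tf_u\,du+\sigma B_t$, where $f$ is adapted and $|f|\le L+1$. Let $\nu_t$ be the law of $Y_t$ modulo $1$, and let $p_t$ be the density of $\sigma B_t$ modulo $1$. Itô's formula applied to $(p_{t-u}*\psi)(Y_u)$, for smooth periodic $\psi$, gives

$$\nu_t=p_t*\nu_0-\int_0^tp'_{t-u}*\lambda_u\,du,\qquad \lambda_u(dy)=\mathbb E[f_u;\,Y_u\in dy]. \tag{9}$$

We have $|\lambda_u|\le C\nu_u$, $p_t\le Cp_{2t}$ and $|p_t'|\le Ct^{-1/2}p_{2t}$. Iterate the inequality obtained by inserting these bounds in (9). The $k$-th term is at most $C^{k+1}\Gamma(1+k/2)^{-1}p_{2t}*\nu_0$, and the mass of the remainder tends to $0$. Therefore

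$$\nu_t\le C\,p_{2t}*\nu_0\le Ct^{-1/2}. \tag{10}$$

Put $N_t(\psi)=t^{1/2}\|\psi\|_\infty+t^{1/4}\|\psi\|_2$. By (10), $N_t(\nu_t)\le C$. For $0<\alpha<1$,

$$\|p_t(\cdot+h)-p_t\|_1+\sqrt t\,\|p'_t(\cdot+h)-p'_t\|_1\le C(|h|/\sqrt t)^\alpha.$$

Write $p_t=p_{t/2}*p_{t/2}$ in the first term of (9) and apply Young's inequality to both terms. This gives the case $t'=t$ of

$$N_t\big(\nu_{t'}(\cdot+h)-\nu_t\big)\le C_\alpha t^{-\alpha/2}\big(|h|+\sqrt{t'-t}\big)^\alpha,\qquad 0<t\le t'\le1. \tag{11}$$

For $t'>t$, restart (9) at time $t$. Its first term is an average of translates of $\nu_t$, and its integral term has $N_t$-norm at most $C\sqrt{t'-t}$. This proves (11).

*Step 2: comparison.* Fix a continuous path $w$, and let $Y$ have drift $b(Y_u+w_u)$. Let $\widetilde Y$ be as in Step 1, with the same initial law and with a drift $\widetilde f$ such that

$$\mathbb E\big[|\widetilde f_u-b(\widetilde Y_u+w_u)|;\ \widetilde Y_u\in dy\big]\le\eta\,u^{-1/2}dy. \tag{12}$$

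Subtracting the two formulas (9), we obtain

$$\|\widetilde\nu_t-\nu_t\|_\infty\le C\eta+C\int_0^t(t-u)^{-1/2}\|\widetilde\nu_u-\nu_u\|_\infty\,du.$$

By (10) this can be iterated, and it gives $\|\widetilde\nu_t-\nu_t\|_\infty\le C\eta$.

Next, let $\mu,\widetilde\mu$ be densities with $N_t(\mu),N_t(\widetilde\mu)\le C$. Testing against $v^\top\varphi$ with $|v|=1$, we find

$$\|\mathrm{Cov}_{\widetilde\mu}(\varphi)-\mathrm{Cov}_\mu(\varphi)\|_{\rm op}\le\|\widetilde\mu-\mu\|_\infty+\|\widetilde\mu-\mu\|_2\|\widetilde\mu+\mu\|_2\le Ct^{-1/2}N_t(\widetilde\mu-\mu). \tag{13}$$

*Step 3: proof of (a).* The upper density bound is (10), applied conditionally to $X_i-\sqrt\rho\,W_0$. For the solution of (7) with $g=b$, put $w=z-\int_0^\cdot F_u(b,z)du$. Then $Y=\xi-w$ has drift $b(Y+w)$. By (A5), the density $\mu_t$ of $\xi_t$ modulo $1$ is at least $c$ for $t\ge1/2$. Since $\int_0^1\varphi=0$, we have

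$$(\inf\mu_t)\,\mathrm{Id}\le\mathrm{Cov}_{\mu_t}(\varphi)\le(\sup\mu_t)\,\mathrm{Id},$$

and the bounds on $\Psi$ follow by integration.

*Step 4: proof of (b).* Let $\widetilde\xi$ solve (7) for $(g,z')$, with the same $B$ and $\xi_0$. Gronwall's lemma gives $\sup_t|\widetilde\xi_t-\xi_t|\le C\eta$, using only the Lipschitz constant of $b$. This proves the bound on $F$. It also shows that $\widetilde w=z'-\int_0^\cdot F_u(g,z')du$ satisfies $\|\widetilde w-w\|_\infty\le C\eta$.

By (10), the process $\widetilde Y=\widetilde\xi-\widetilde w$ then satisfies (12) with $C\eta$ in place of $\eta$. By Step 2 and (11), the densities of $\widetilde\xi_t$ and $\xi_t$ differ by at most $C_\alpha t^{-\alpha/2}\eta^\alpha$ in $N_t$-norm. It remains to integrate (13).

*Step 5: proof of (c).* Condition on $w=\sqrt\rho\,W_0$, and put $\omega=\sqrt\Delta+\sup_t|w_t-w_{\underline t}|$. Then $\mathbb E\omega\le C\sqrt{\Delta\log(2J)}$.

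For the system (8), the drift of $\widetilde Y=X_1-w$ differs from $b(\widetilde Y_u+w_u)$ by at most $C(\omega+|B_u-B_{\underline u}|)$, where $B=W_1$. Given the past at time $\underline u$, the increment $\widetilde Y_u-\widetilde Y_{\underline u}$ is Gaussian with mean $O(u-\underline u)$. Hence, by (10),

$$\mathbb E\big[|B_u-B_{\underline u}|;\ \widetilde Y_u\in dy\big]\le C\sqrt\Delta\,(p_{2(u-\underline u)}*\widetilde\nu_{\underline u})(y)\,dy\le C\sqrt\Delta\,u^{-1/2}dy.$$

So (12) holds with $\eta=C\omega$.

For $t\ge\Delta$ we have $\underline t\ge t/2$. In either system, Step 2 and (11) then show that the density of $X_1(\underline t)$ differs from that of the diffusion at time $t$ by at most $C(\omega+t^{-\alpha/2}\omega^\alpha)$ in $N_t$-norm. The interval $[0,\Delta]$ contributes at most $2m\Delta+C\sqrt\Delta$ to $\|\Psi_J-\Psi(b,Z)\|_{\rm op}$. We integrate (13) over $[\Delta,1]$ and take $\alpha=3/4$. □

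Put $k_j=\min(m,t_j^{-1/2})$. If $J\ge m$, then $\Delta\sum_jk_j\le3$. By Lemma 2(a), for every bounded periodic $\psi$ and $l\ge j$,

$$\mathbb E_0\big[|\psi(X_{1l})|\ \big|\ X_{10},\dots,X_{1j}\big]\le Ck_{l-j}\big(\|\psi\|_1+\|\psi\|_\infty/m\big). \tag{14}$$

Let $\pi_j=\mathbb E_0\varphi(X_{1j})$. Taking $\psi=(v^\top\varphi)^2$ with $|v|=1$, we get

$$|\pi_j|^2+\|\mathrm{Cov}(\varphi(X_{1j})\mid W_0)\|_{\rm op}\le Ck_j. \tag{15}$$

**Lemma 3.** *Let $J\ge m$. In either system, for a group $I$ of size $N$ and every $\kappa>0$,*

$$\|\widehat\Psi_I-\Psi_J\|_{\rm op}=O_P\big(n^\kappa N^{-1/2}+m/N\big).$$

**Proof.** Put $e_j=\bar\varphi_j-\pi_j$. Then $\widehat\Psi_I-\Psi_J=T_1-T_2-T_2^\top-T_3$, where

$$T_1=\frac\Delta N\sum_{i,j}\big(\varphi\varphi^\top(X_{ij})-\mathbb E_0\varphi\varphi^\top(X_{ij})\big),\qquad T_2=\Delta\sum_je_j\pi_j^\top,\qquad T_3=\Delta\sum_je_je_j^\top.$$

First, $\mathbb E_0\mathrm{Tr}\,T_3\le2m/N$.

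Next, $\varphi(x)^\top\varphi(y)=D_m(x-y)-1$, where $D_m$ is the Dirichlet kernel. Conditional independence, (14), (15) and (A4) give

$$\mathbb E_0\mathrm{Tr}(T_2T_2^\top)\le\frac{\Delta^2}N\sum_{j,l}|\pi_j||\pi_l|\,\mathbb E_0|\varphi(X_{1j})^\top\varphi(X_{1l})|\le\frac{C\log n}N\,\Delta^2\sum_{j,l}(k_j+k_l)k_{|j-l|}\le\frac{C\log n}N.$$

Finally, let $V_i(x)=\Delta\sum_jD_{2m}(x-X_{ij})$ and $G=N^{-1}\sum_{i\in I}(V_i-\mathbb E_0V_i)$. Since $(v^\top\varphi)^2$ has degree at most $2m$, we have $v^\top T_1v=\int_0^1(v^\top\varphi)^2G$. Thus $\|T_1\|_{\rm op}\le\|G\|_\infty$.

Let $p$ be an even integer. Expanding the $p$-th power, ordering the indices and using (14) repeatedly, we obtain $\mathbb E_0|V_i(x)|^p\le p!\,(C\log n)^p$. The Marcinkiewicz–Zygmund inequality then gives $\mathbb E_0\|G\|_p^p\le C_p(\log n/\sqrt N)^p$. By (A4), $\|G\|_\infty\le Cm^{1/p}\|G\|_p$, and we take $p$ large. □

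For a group $I$ of size $N$, let $\bar X_I(t)=N^{-1}\sum_{i\in I}(X_i(t)-X_i(0))$, and let $f_I(t)$ be its drift. Its martingale part is a Brownian motion of variance $\rho_N$. Let $\ell z$ denote the linear interpolation of a path $z$ on the grid. Define $Z^\circ$ by

$$dZ^\circ_t=F_{\underline t}(b,\ell Z^\circ)\,dt+\sqrt\rho\,dW_0(t),\qquad Z^\circ_0=0.$$

**Lemma 4.** *In either system,*

$$\mathbb E\|\bar X_I-Z\|_\infty^2+\sup_t\mathbb E|f_I(t)-F_t(b,Z)|^2\le C(N^{-1}+\Delta).$$

*Moreover, $\mathbb E\|\ell Z-Z\|_\infty^2\le C\Delta^{2/3}$, and the laws of $Z$ and $Z^\circ$ are at total variation distance at most $C\Delta^{1/3}$.*

**Proof.** For (1), the first bound follows from conditional independence, since $F_t(b,Z)=\mathbb E_0b(X_1(t))$. For (8), we add the Gronwall bound $C\Delta$ on the mean squared uniform distance between a solution of (1) and its scheme.

The path $Z$ is a Brownian motion plus an $L$-Lipschitz function, so $\mathbb E\|\ell Z-Z\|^2_\infty\le C\Delta\log(2J)$. We also have $\mathbb E|F_t(b,Z)-F_{\underline t}(b,Z)|^2\le C\Delta$. By Lemma 2(b), $\mathbb E|F_t(b,Z)-F_{\underline t}(b,\ell Z)|^2\le C\Delta^{2/3}$, and (A1) concludes. □

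**A convention.** In the next two proofs, a variable is called *small* if it is $O_P(m^{-1/2}n^{-\kappa})$ for some $\kappa>0$. Since $a<1/2$ and $\beta>3a/2$, the numbers $n^{-1/4}$, $m\Delta$ and $\Delta^{1/3}$ are small. If $\eta$ is small, so is $\eta^\alpha$ for $\alpha$ close enough to $1$. Thus, by Lemma 2(b), a small change in the arguments of $\Psi(b,Z)$ produces a small change in operator norm. We put

$$\epsilon=\frac1{\sqrt m\,\log n},\qquad \chi_N=\sqrt{\rho_N/\rho}=1+O(1/N).$$

Small variables are $o_P(\epsilon)$, while $\sqrt m\,\epsilon\to0$.

### 7.3. Proof of Proposition 1

Divide the particles into a pilot group $I_1$ of size $n_1=\lceil n^{3/4}\rceil$ and a main group $I$ of size $N=n-n_1$. Write $\widehat\Psi=\widehat\Psi_I$.

*Step 1: the common path.* Define $Z'$ by joining the grid values of $\bar X_{I_1}/\chi_{n_1}$ with independent Brownian bridges of variance $\rho$ per unit time. By Lemmas 2(b) and 4 and by (A1), the law of $\bar X_{I_1}/\chi_{n_1}$ is within $o(1)$ in total variation of that of $Z$, hence of that of $Z^\circ$. Resampling the bridges preserves the law of $Z^\circ$. Therefore

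$$d_{TV}\big(\mathrm{law}(Z'),\mathrm{law}(Z)\big)\to0. \tag{16}$$

Moreover $\|Z'-Z\|_\infty=O_P(n_1^{-1/2}+\Delta^{1/3})$ is small.

*Step 2: the randomized estimator.* By Lemmas 2 and 3, the four matrices $\widehat\Psi$, $\widehat\Psi_{I_1}$, $\Psi_J$ and $\Psi(b,Z')$ are at small distance from one another. Put $A=\widehat\Psi_{I_1}+\epsilon\,\mathrm{Id}$. With probability tending to $1$, all these matrices have their eigenvalues in $[c,C]$, and $\widehat\Psi\le A$.

With new independent standard Gaussian vectors $\zeta,\zeta'$, set

$$\vartheta'=\widehat\theta_I+N^{-1/2}\Big(\sigma\widehat\Psi^{-1}(A-\widehat\Psi)^{1/2}\zeta+\sqrt\epsilon\,\zeta'\Big),$$

and set $\vartheta'=0$ when this is not defined. Our kernel returns $(Z',\vartheta')$. It uses only the grid values.

Since $\sum_{i\in I}\varphi^c_{ij}=0$, the increments of $W_0$ and the mean of $b$ cancel. We get $\sqrt N(\widehat\theta_I-\theta)=\widehat\Psi^{-1}(\sigma S+Q)$, where

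$$S=\frac1{\sqrt N}\sum_{i,j}\varphi^c_{ij}\big(W_i(t_{j+1})-W_i(t_j)\big),\qquad Q=\frac1{\sqrt N}\sum_{i,j}\varphi_{ij}^c\,r_{ij}.$$

Here $r_{ij}=\int_{t_j}^{t_{j+1}}(b(X_i(t))-b_m(X_{ij}))dt$ for (1), and $r_{ij}=\Delta(b-b_m)(X_{ij})$ for (2).

*Step 3: the martingale term.* Let $\mathcal H$ be generated by $W_0$, the pilot particles and $Z'$. The matrix $A$ is $\mathcal H$-measurable. Given $\mathcal H$, the partial sums $S_k$ of $S$ over $j<k$ have conditionally Gaussian, centered increments. Their predictable bracket $\Lambda_k$ increases to $\Lambda_J=\widehat\Psi$.

Let $\tau$ be the last $k\le J$ with $\Lambda_k\le A$. This is a stopping time. Put $S^*=S_\tau+(A-\Lambda_\tau)^{1/2}\zeta$. For each $v$, the process $\exp(\mathrm i v^\top S_k+v^\top\Lambda_kv/2)$, stopped at $\tau$, is a martingale that is bounded given $\mathcal H$. Hence

$$\mathbb E[e^{\mathrm iv^\top S^*}\mid\mathcal H]=e^{-v^\top Av/2}.$$

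Thus $S^*$ has exactly the law $\mathcal N(0,A)$ given $\mathcal H$. With probability tending to $1$, it equals $S+(A-\widehat\Psi)^{1/2}\zeta$.

*Step 4: the remainder.* For $i\in I$, put $Q_i=\sum_j(\varphi(X_{ij})-\pi_j)r_{ij}$. Let $d=\sqrt N\,\mathbb E_0Q_i$, and let $\bar r_j$ be the average of $r_{ij}$ over $I$. Then

$$Q-d=\frac1{\sqrt N}\sum_{i\in I}(Q_i-\mathbb E_0Q_i)-\sqrt N\sum_j(\bar\varphi_j-\pi_j)\bar r_j.$$

By (6), $\mathbb Er_{ij}^2\le C\Delta^2(\Delta+1/n)$. Also $\mathbb E|\bar\varphi_j-\pi_j|^2\le2m/N$. Conditional independence for the first sum, and the Cauchy–Schwarz inequality for the second, give

$$\mathbb E|Q-d|\le C\sqrt{m(\Delta+1/n)}. \tag{17}$$

We now show that $\mathbb E|d|^2\to0$. This is the only place in the proof where (3) is used. For the system (1), Taylor's formula gives

$$r_{ij}=b'(X_{ij})(\sqrt\rho\,K_{0j}+\sigma K_{ij})+q_{ij},\qquad K_{ij}=\int_{t_j}^{t_{j+1}}(W_i(t)-W_i(t_j))\,dt, \tag{18}$$

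with $\mathbb Eq_{ij}^2\le C\Delta^2(\Delta^{s\wedge2}+\|b-b_m\|_\infty^2)$. By (15), every square integrable variable $Y$ satisfies

$$\big|\mathbb E_0[(\varphi(X_{ij})-\pi_j)Y]\big|^2\le Ck_j\,\mathbb E_0Y^2. \tag{19}$$

The three terms of (18) contribute to $\mathbb E_0Q_i$ as follows.

- The term in $K_{ij}$ contributes $0$, because $K_{ij}$ is centered and independent of $(W_0,X_{ij})$.
- The term in $K_{0j}$ contributes $\sum_jv_jK_{0j}$, where $v_j$ depends only on $W_0$ up to time $t_j$ and $|v_j|^2\le Ck_j$ by (19). This is a martingale sum, with second moment at most $C\Delta^3\sum_jk_j\le C\Delta^2$.
- By (19) and Minkowski's inequality, the contribution of the $q_{ij}$ has second moment at most $C(\Delta^{s\wedge2}+\|b-b_m\|_\infty^2)$.

Therefore $\mathbb E|d|^2\le Cn(\Delta^{s\wedge2}+\|b-b_m\|_\infty^2)\to0$. For the chain (2), inequality (19) gives directly $\mathbb E|d|^2\le Cn\|b-b_m\|_\infty^2\to0$, without (3).

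*Step 5: total variation.* With probability tending to $1$,

$$\sqrt N(\vartheta'-\theta)=\Psi_J^{-1}(\sigma S^*+d)+E+\sqrt\epsilon\,\zeta',$$

where

$$E=(\widehat\Psi^{-1}-\Psi_J^{-1})(\sigma S^*+d)+\widehat\Psi^{-1}(Q-d).$$

We have $|S^*|^2=O_P(m)$. Lemma 3 and (17) then give $|E|^2=O_P(mn^{-1+2\kappa}+m\Delta)$ for every $\kappa>0$. So $|E|^2$ is small, and $|E|=o_P(\sqrt\epsilon)$. By (A2), deleting $E$ changes the joint law of $(Z',\vartheta')$ by $o(1)$ in total variation.

After this deletion, $\sqrt N(\vartheta'-\theta)$ is Gaussian given $\mathcal H$. Its mean is $\Psi_J^{-1}d=o_P(1)$. Its covariance is $\sigma^2\Psi_J^{-1}A\Psi_J^{-1}+\epsilon\,\mathrm{Id}$, which differs from $\sigma^2(N/n)\Psi(b,Z')^{-1}$ by $O_P(\epsilon)$ in operator norm. By (A3), the conditional law of $\vartheta'$ is within $o_P(1)$ of $\mathcal N(\theta,\sigma^2\Psi(b,Z')^{-1}/n)$. Together with (16), this proves the proposition. □

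### 7.4. Proof of Proposition 2

We observe $(Z,\vartheta)$.

*Step 1: a known covariance.* Let $K=\lceil\sqrt m\rceil$ and $h=\sqrt{K/n}\,\log n$. Add independent $\mathcal N(0,h^2)$ variables to the $2K$ coordinates of $\vartheta$ of frequency at most $K$. Let $\widetilde b$ be the trigonometric polynomial with these coefficients.

By (A2), replacing $\vartheta$ by $\theta$ in the definition of $\widetilde b$ changes the law of $(Z,\vartheta,\widetilde b)$ by at most $C/\log n$. We make this replacement in the analysis, so that $\widetilde b$ is independent of $(Z,\vartheta)$. By (A4), for every $\kappa>0$,

$$\Big\|\widetilde b+\int_0^1b-b\Big\|_\infty=O_P\big(K^{-s}\log n+hK^{1/2+\kappa}\big).$$

This is small, because $s>1$ and $a<1/2$. Hence $\|\Psi(\widetilde b,Z)-\Psi(b,Z)\|_{\rm op}$ is small.

Put $A=\Psi(\widetilde b,Z)+\epsilon\,\mathrm{Id}$, an observable matrix. By (A3), at a further cost $o(1)$, we may assume that $\vartheta\sim\mathcal N(\theta,\sigma^2A^{-1}/n)$ given $(Z,\widetilde b)$. Then $\Lambda\vartheta\sim\mathcal N(\Lambda\theta,\Lambda)$, where $\Lambda=nA/\sigma^2$.

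*Step 2: an auxiliary chain.* Draw new i.i.d. initial values $X'_{i0}\sim\mu_0$. At step $j$, let $H_j$ be the matrix with rows $\sigma^{-1}\sqrt\Delta\,(\varphi^c_{ij})^\top$, computed from $X'_{1j},\dots,X'_{nj}$. Take $y_j=H_j\theta+\zeta_j$, with $\zeta_j$ a new standard Gaussian vector, and set

$$X'_{i,j+1}=X'_{ij}+\chi_n(Z_{t_{j+1}}-Z_{t_j})+\sigma\sqrt\Delta\,(y_{ij}-\bar y_j). \tag{20}$$

We claim that the law of $X'$ is within $o(1)$ of that of (2).

By Lemma 4, we may replace $Z$ by $Z^\circ$ to prove the claim. The average displacement $\bar X'$ then satisfies $\ell\bar X'=\chi_n\ell Z^\circ$. Given the past of the chain, the increment in (20) is Gaussian with covariance

$$\Delta\big(\rho_n\mathbf 1\mathbf 1^\top+\sigma^2(\mathrm{Id}-\mathbf 1\mathbf 1^\top/n)\big)=\Delta R.$$

Its $i$-th coordinate has mean

$$\Delta\Big(b_m(X'_{ij})-\frac1n\sum_lb_m(X'_{lj})+\chi_nF_{t_j}(b,\ell\bar X'/\chi_n)\Big).$$

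By (4), the Kullback divergence of (2) with respect to this chain is at most

$$Cn\|b-b_m\|_\infty^2+C\Delta\sum_j\mathbb E\big|f_I(t_j)-\chi_nF_{t_j}(b,\ell\bar X_I/\chi_n)\big|^2.$$

Here $I=\{1,\dots,n\}$ and the expectation is under (2). This tends to $0$ by (6) and Lemmas 2(b) and 4, which proves the claim.

*Step 3: the information is not exhausted.* Under (2), Lemmas 2–4 show that the event

$$\big\|\widehat\Psi_I-\Psi(b,\ell\bar X_I/\chi_n)\big\|_{\rm op}\le\epsilon/2$$

has probability tending to $1$. For each $b$, this event depends only on the chain. By Step 2, it also has probability tending to $1$ for the chain (20), in which $\ell\bar X'/\chi_n=\ell Z$.

Now $\|\Psi(b,\ell Z)-\Psi(\widetilde b,Z)\|_{\rm op}$ is small. So the Gram matrix $\widehat\Psi'$ of (20) satisfies $\widehat\Psi'\le A$ with probability tending to $1$. Equivalently,

$$\sum_jH_j^\top H_j=n\widehat\Psi'/\sigma^2\le\Lambda.$$

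Apply Lemma 1 to $V=\Lambda\vartheta$, conditionally on $Z$, $\widetilde b$ and the initial values. It generates the $y_j$ up to step $\tau$ without knowledge of $\theta$, and $\mathbb P(\tau=J)\to1$. The kernel returns (20) if $\tau=J$, and an arbitrary value otherwise. □

### 7.5. Proof of Theorems 1 and 2

For every $s>0$, we have $\mathbb E|b(X_i(t))-b(X_i(\underline t))|^2\le C\Delta^{s\wedge1}$. By (4) and (A1), the laws of (1) and (8) are at total variation distance at most $C(n\Delta^{s\wedge1})^{1/2}$. The grid values are sufficient in (8). We thus recover the standard implication

$$n\Delta^{s\wedge1}\to0\quad\Longrightarrow\quad\mathcal C_n\sim\mathcal R_{n,J}\sim\mathcal D_{n,J}. \tag{21}$$

*Theorem 1.* Propositions 1 and 2 with $J=n^2$, together with (21), give $\mathcal G_n\sim\mathcal R_{n,n^2}\sim\mathcal C_n$. If $\beta>3/(4s)$, we can choose $a$ in (5) with $3a/2<\beta$. The same propositions then give $\mathcal R_{n,J}\sim\mathcal G_n\sim\mathcal C_n$.

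*Theorem 2.* Assume (3). If $s\le1$, statements 1 and 2 follow from (21). If $s>1$, then $J\ge n^{1/s}$ for large $n$, and we choose $a<2/(3s)$ in (5). Proposition 1 and Theorem 1 give $\delta(\mathcal D_{n,J},\mathcal C_n)\to0$. The reverse deficiency is $0$, and $\mathcal R_{n,J}\sim\mathcal C_n$ by Theorem 1.

If (3) fails, Proposition 3 excludes statements 1 and 2. The last assertion of the theorem follows from $\mathcal C_n\sim\mathcal G_n$. □

### 7.6. Proof of Proposition 3

All limits are taken along the subsequence. We use two drifts, $b_0$ and $b_0+\gamma n^{-1/2}g$, where $\|g\|_\infty\le C$ and $\gamma>0$ is a constant to be chosen. Expectations are under $b_0$. Let $\mathcal A$ be the $\sigma$-field of the grid values.

*Step 1: reduction to a loss of information.* In $\mathcal C_n$, the likelihood ratio is $\mathcal L=\exp(\gamma S-\gamma^2\langle S\rangle/2)$, where

$$S=\frac1{\sqrt n}\int_0^1g(X(t))^\top R^{-1}dU(t),\qquad g(X)=(g(X_i))_{i\le n}.$$

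By (4), $\langle S\rangle\le C$. Hence $\mathcal L-1-\gamma S=O(\gamma^2)$ in $\mathbb L^3(\mathbb P)$, uniformly in $n$.

For $x\ge-1$, we have $\sqrt{1+x}=1+x/2-x^2/8+O(|x|^3)$. The squared Hellinger distance in $\mathcal D_{n,J}$ is therefore

$$1-\mathbb E\sqrt{\mathbb E[\mathcal L\mid\mathcal A]}=\frac{\gamma^2}8\,\mathbb E\big(\mathbb E[S\mid\mathcal A]^2\big)+O(\gamma^3).$$

In $\mathcal C_n$ it is $\gamma^2\,\mathbb ES^2/8+O(\gamma^3)$. In $\mathcal R_{n,J}$ it is $\gamma^2\,\mathbb ES_e^2/8+O(\gamma^3)$, where $S_e$ is the analogue of $S$ for (8), with integrand $g(X(\underline t))$. We shall choose $b_0$ and $g$, independently of $\gamma$, so that

$$\lim\mathbb ES^2=\lim\mathbb ES_e^2=:\mathcal I\qquad\text{and}\qquad\limsup\mathbb E\big(\mathbb E[S\mid\mathcal A]^2\big)<\mathcal I. \tag{22}$$

For $\gamma$ small enough, the Hellinger distance in $\mathcal D_{n,J}$ is then eventually below the other two by a fixed amount. Markov kernels cannot increase this distance, and its square is bounded by the total variation distance. So (22) implies the proposition.

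*Step 2: the case $s\le2$.* Take $b_0=0$ and $g(x)=\sqrt2\cos2\pi kx$, with $k=\lfloor n^{1/(2s)}\rfloor$. Both drifts belong to $\mathcal B$ when $\gamma$ is small, and $k^2\Delta\ge c$.

For every integer $l$, we have $|\mathbb E_0e^{2\pi\mathrm ilX_i(t)}|\le e^{-2\pi^2l^2\sigma^2t}$. It follows that

$$\mathbb Eg^2(X_i(t))\to1,\qquad \mathbb E\Big(\frac1n\sum_ig(X_i(t))\Big)^2\to0,$$

uniformly for $t$ bounded away from $0$. By (4), and since $J\to\infty$, the first part of (22) holds with $\mathcal I=\sigma^{-2}$. Moreover, $S-S'\to0$ in $\mathbb L^2(\mathbb P)$, where

$$S'=\frac1{\sigma\sqrt n}\sum_i\int_0^1g(X_i(t))\,dW_i(t).$$

Let $\mathcal A'\supset\mathcal A$ be generated by the initial values, the paths $W_1,\dots,W_n$ and the grid values of $W_0$. The process $\Gamma=\sqrt\rho\,(W_0-\ell W_0)$ is independent of $\mathcal A'$. It is Gaussian, with variance $v_t=\rho\Delta u(1-u)$, where $u=(t-\underline t)/\Delta$. Averaging over $\Gamma$ gives

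$$\mathbb E[S'\mid\mathcal A']=\frac1{\sigma\sqrt n}\sum_i\int_0^1e^{-2\pi^2k^2v_t}\,g(X_i(t)-\Gamma_t)\,dW_i(t).$$

The second moment of this variable is

$$\sigma^{-2}\int_0^1e^{-4\pi^2\rho k^2\Delta u(1-u)}du+o(1).$$

Since $k^2\Delta\ge c$, Jensen's inequality gives the second part of (22).

*Step 3: the case $s>2$.* Now $J\le C_0\sqrt n$. Take $b_0(x)=c_0\sin2\pi x$ and $g=b_0'$, with $c_0>0$ small enough for both drifts to belong to $\mathcal B$ whenever $\gamma\le1$. By (4) and the convergence of the Euler scheme, the first part of (22) holds with

$$\mathcal I=\sigma^{-2}\,\mathbb E\int_0^1\mathrm{Var}\big(g(X_1(t))\mid W_0\big)dt.$$

This is positive by Lemma 2(a).

Consider the displacement

$$h_i(t)=\frac1{\sqrt n}\Big(1-\cos(2\pi Jt)-\frac{\sin(2\pi Jt)}{2\pi J}\,g(X_i(\underline t))\Big).$$

It vanishes on the grid and depends only on past grid values. Thus $X^\eta=X+\eta h$ has the same grid values as $X$. It solves an equation with noise $U$ and with the bounded nonanticipative drift $b_0(X_i^\eta-\eta h_i)+\eta\dot h_i$. Its Girsanov density $\mathcal L_\eta$ with respect to the law of $X$ therefore satisfies $\mathbb E[\mathcal L_\eta\mid\mathcal A]=1$.

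Differentiating in $\mathbb L^2(\mathbb P)$ at $\eta=0$, for fixed $n$, we obtain

$$\mathbb E[T\mid\mathcal A]=0,\qquad T=\int_0^1\big(\dot h_i-g(X_i)h_i\big)_{i\le n}^\top\,R^{-1}dU.$$

A direct computation gives

$$\sqrt n\,\big(\dot h_i-g(X_i)h_i\big)(t)=2\pi J\sin(2\pi Jt)-g(X_i(t))+O\big(\Delta+|X_i(t)-X_i(\underline t)|\big).$$

By (4), $T=T_0-S+O(\sqrt\Delta)$ in $\mathbb L^2(\mathbb P)$, where

$$T_0=\frac{2\pi J}{\sqrt n}\int_0^1\sin(2\pi Jt)\,\mathbf 1^\top R^{-1}dU(t).$$

Since $\mathbf 1^\top R^{-1}x=\bar x/\rho_n$, we have

$$\mathbb ET_0^2=\frac{2\pi^2J^2}{n\rho_n}\le C_1:=\frac{2\pi^2C_0^2}\rho,\qquad \mathbb E(T_0S)=O(J/n)\to0.$$

For every $\lambda\in(0,1)$, $\mathbb E[S\mid\mathcal A]=\mathbb E[S+\lambda T\mid\mathcal A]$. Consequently

$$\limsup\mathbb E\big(\mathbb E[S\mid\mathcal A]^2\big)\le(1-\lambda)^2\mathcal I+\lambda^2C_1.$$

For $\lambda=\mathcal I/(\mathcal I+C_1)$, the right side equals $\mathcal IC_1/(\mathcal I+C_1)<\mathcal I$. This proves (22). □

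### 7.7. Proofs of the results of Section 5

**Proof of Proposition 4.** Let $u_{ij}=X_{i,j+1}-X_{ij}-\Delta b(X_{ij})$ and $w_{ij}=W_i(t_{j+1})-W_i(t_j)$. A superscript $c$ denotes centering over $i$. Consider

$$T=\frac1n\sum_{i,j}b'(X_{ij})\Big(\frac{(u^c_{ij})^2}\Delta-\sigma^2\big(1-\tfrac1n\big)\Big).$$

Under (2), $u^c_{ij}=\sigma w^c_{ij}$. Then $T$ is a martingale sum of centered Gaussian quadratic forms. Its variance is $O(J/n)$, so $T\to0$ in probability.

Under (1), $u^c_{ij}=\sigma w^c_{ij}+r^c_{ij}$, where $r_{ij}=\int_{t_j}^{t_{j+1}}(b(X_i(t))-b(X_{ij}))dt$. This variable has the expansion (18), with $q_{ij}=O(\Delta^2)$ in every conditional $\mathbb L^p$ norm given the past. Expanding the square, we find the same martingale as before, a term in $(r_{ij}^c)^2$ which is $O_P(\Delta)$, and the sum over $j$ of

$$\frac{2\sigma}{n\Delta}\sum_ib'(X_{ij})\,w^c_{ij}\,r^c_{ij}.$$

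Each of these last terms is $O(\Delta)$ in $\mathbb L^2(\mathbb P)$. Since $\mathbb E(w_{ij}K_{ij})=\Delta^2/2$, its conditional mean given the past is

$$\frac{\sigma^2\Delta}n\sum_ib'(X_{ij})^2+O(\Delta^{3/2}+\Delta/n).$$

It follows that $T=\sigma^2\int_0^1\mathbb E_0b'(X_1(t))^2dt+o_P(1)$. By Lemma 2(a), the integral is at least $c\|b'\|_2^2>0$. Thus $T$ separates the two laws. □

**Proof of Proposition 5.** Assume $J\ge n^{1/3}$. Regress $(X_{i,j+1}-X_{ij})/\Delta$, for $t_j\ge1/2$, on the trigonometric polynomials of degree at most $K=\lceil n^{1/4}\rceil$, constants included.

The density bounds of Lemma 2(a) remain valid for $\rho=0$. So the expected Gram matrix has its eigenvalues in $[c,C]$. By independence of the paths, the empirical one differs from it by $O_P(K/\sqrt n)$. The squared $\mathbb L^2$ error of the estimator is therefore

$$O_P(K/n+\Delta+K^{-2})=O_P(n^{-1/3}).$$

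Let $\widehat b$ be its $\mathbb L^2$ projection on the closed convex set $\mathcal B$. Since $s>2$, interpolation between $\mathbb L^2$ and $C^s$ gives $\|\widehat b-b\|_{C^2}=O_P(n^{-2\kappa})$ for some $\kappa=\kappa(s)\in(0,1/6]$, uniformly in $b$.

Given the grid values, the $nJ$ pieces of the paths are independent. By the formulas of Girsanov and Itô, each has a density proportional to $\exp(-\int V_b(X_t)dt)$ with respect to the Brownian bridge, where $V_b=(b^2+b')/2$.

Under the Brownian bridge, $\int(V_{\widehat b}-V_b)(X_t)dt$ differs from its value on the straight line by at most $C\Delta^{3/2}\|\widehat b-b\|_{C^2}$ in $\mathbb L^2$, whatever the endpoints. Both exponents are bounded. Hence the squared Hellinger distance between the two bridge laws is at most $C\Delta^3\|\widehat b-b\|_{C^2}^2$.

Fill in all the bridges using the drift $\widehat b$. Given the grid, the total squared Hellinger error is $O_P(n^{1-4\kappa}\Delta^2)$. It tends to $0$ if $J\ge n^{1/2-\kappa}$. □

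## 8. Appendix

We collect the standard results used above.

**(A1)** Let $dY=f_t\,dt+\Sigma^{1/2}dB$ and $dY'=G_t(Y')\,dt+\Sigma^{1/2}dB$ have the same initial law. Assume that $\Sigma$ is invertible, that $f$ is bounded and progressively measurable, and that $G$ is a bounded nonanticipative functional. By Girsanov's theorem and Pinsker's inequality,

$$d_{TV}^2\big(\mathrm{law}(Y),\mathrm{law}(Y')\big)\le\frac14\,\mathbb E\int_0^1\big|\Sigma^{-1/2}(f_t-G_t(Y))\big|^2dt.$$

**(A2)** Let $\zeta$ be a standard Gaussian vector independent of $(Y,V,V')$, and let $h>0$. The total variation distance between the laws of $(Y,V+h\zeta)$ and $(Y,V'+h\zeta)$ is at most $\mathbb E\min(1,|V-V'|/h)$. This follows by conditioning on $(Y,V,V')$.

**(A3)** In dimension $2m$, if $\Sigma\ge c\,\mathrm{Id}$, then

$$d_{TV}\big(\mathcal N(v',\Sigma'),\mathcal N(v,\Sigma)\big)\le C\big(|v'-v|+\sqrt m\,\|\Sigma'-\Sigma\|_{\rm op}\big),$$

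where $C$ depends only on $c$. This follows from the formula for the Kullback divergence between Gaussian laws.

**(A4)** (See DeVore and Lorentz (1993).) Let $k\ge2$.

- The Dirichlet kernel $D_k(x)=\sum_{|l|\le k}e^{2\pi\mathrm ilx}$ satisfies $\|D_k\|_\infty=2k+1$ and $\|D_k\|_1\le C\log k$.
- The Fourier sums of $b\in\mathcal B(s,L)$ satisfy $\|b-b_k\|_\infty\le Ck^{-s}\log k$.
- A trigonometric polynomial $G$ of degree at most $k$ satisfies Nikolskii's inequality $\|G\|_\infty\le Ck^{1/p}\|G\|_p$ for $p\ge1$.

**(A5)** (Aronson (1968).) Let $f(t,y)$ be bounded and measurable. The transition density of $dY=f(t,Y)dt+\sigma dB$, from $x$ at time $0$ to $y$ at time $t\le1$, is at least $ct^{-1/2}e^{-C(x-y)^2/t}$. The constants depend only on $\sigma$ and $\|f\|_\infty$.

## References

[1] Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* **22**, 607–694.

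[2] Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *Proceedings of the 37th International Conference on Machine Learning*.

[3] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10**, 672–688.

[4] Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

[5] Carmona, R., Delarue, F. and Lacker, D. (2016). Mean field games with common noise. *Ann. Probab.* **44**, 3740–3803.

[6] Comte, F. and Genon-Catalot, V. (2025). Non parametric regression function estimation in presence of common noise. Preprint.

[7] Dalalyan, A. and Reiß, M. (2006). Asymptotic statistical equivalence for scalar ergodic diffusions. *Probab. Theory Related Fields* **134**, 248–282.

[8] Dalalyan, A. and Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* **137**, 25–47.

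[9] Delattre, S. and Hoffmann, M. (2002). Asymptotic equivalence for a null recurrent diffusion. *Bernoulli* **8**, 139–174.

[10] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

[11] Genon-Catalot, V. and Larédo, C. (2014). Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. *Ann. Statist.* **42**, 1145–1165.

[12] Genon-Catalot, V. and Larédo, C. (2025). LAMN property for drift inference in systems of stochastic differential equations with common noise. Preprint HAL 05027190.

[13] Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* **2**, 367–373.

[14] Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.

[15] Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* **24**, 211–229.

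[16] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[17] Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, New York.

[18] Mariucci, E. (2016). Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case. *Stat. Inference Stoch. Process.* **19**, 71–91.

[19] Milstein, G. and Nussbaum, M. (1998). Diffusion approximation for nonparametric autoregression. *Probab. Theory Related Fields* **112**, 535–543.

[20] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

[21] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

[22] Smith, A. and Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. Preprint.

[23] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

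[24] Testing for common noise in McKean–Vlasov particle systems. Preprint arXiv:2612.43952.
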